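# Priors on densities with a Donsker theorem at every density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Dirichlet process prior, the posterior distribution function satisfies Donsker's theorem whatever the sampling distribution. The known analogues for priors on densities, Pólya trees among them, ask for a regular true density. We construct priors on densities, not depending on the sample size, for which the Bayesian Donsker theorem holds uniformly over *all* densities. The result covers the distribution function in any dimension. More generally, it covers any uniformly bounded class of functions, fixed in advance, whose bracketing entropy, maximised over densities, has an integrable square root. The priors are obtained by randomly tilting an arbitrary prior on a separable space of bounded log-densities. The tilting preserves the Hellinger rates given by the usual sup-norm prior mass and entropy conditions, provided these rates are polynomially slower than $n^{-1/2}$. In particular, one prior on $[0,1]^d$ has the uniform Donsker property and also attains the exact minimax Hellinger rate at positive Hölder densities of every order. We further show that no density Pólya tree on the dyadic partition has the Donsker property at every density, and that no prior on densities can serve all classes at once.

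## 1 Introduction

A Bayesian nonparametric analysis uses a single posterior distribution to answer many questions. For a sample $X=(X_1,\dots,X_n)$ from a law $P_0$ with density $f_0$, two basic targets are the density and the distribution function $F_0$. Rates for the density require smoothness. The distribution function, in contrast, is estimated at rate $n^{-1/2}$ by its empirical version $F_n$ under no assumption at all.

The Dirichlet process inherits this last property. Lo [13] proved that the posterior law of $\sqrt n(F-F_n)$ converges to that of a $P_0$-Brownian bridge; see [17] for extensions. But draws from the Dirichlet process are discrete, so they do not estimate a density.

For priors that do charge densities, the available Donsker theorems are much more restricted. Castillo and Nickl [6] treat sample-size dependent priors and Hölder densities. Castillo [4] obtains the result for Pólya trees, which do not depend on $n$, when $f_0$ is Hölder and bounded away from zero on $[0,1]$. When the tree is tuned to the regularity of $f_0$, which is at most one, the same posterior also estimates the density at the minimax rate. Adaptive versions for regularities up to one are given in [5] and [7], again with priors depending on $n$.

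There are real obstacles behind these restrictions. An adaptive prior may bias a linear functional enough to destroy the Bernstein–von Mises property [19], [8], and an unmodified spike and slab posterior need not be tight at rate $n^{-1/2}$ [15]. In Gaussian white noise, heavy-tailed series priors avoid the latter problem for smooth signals [1]. Frequentist density estimators that are both rate optimal and efficient for the distribution function are well known [3], [11]. How far a posterior can share this *plug-in property* is discussed critically in [18].

This leaves a basic question. Does modelling a density force a Bayesian to give up the assumption-free validity of Lo's theorem? We show that it does not, in any dimension. Take a class $\mathcal F$ satisfying the uniform bracketing condition (1) below, and a prior on a separable space of bounded log-densities. We modify the prior so that the posterior satisfies Donsker's theorem over $\mathcal F$, uniformly over all densities $f_0$. These densities may be discontinuous, unbounded, or zero on arbitrary sets. The underlying statements are deterministic and apply to each data set with finite marginal likelihood. Under the standard sufficient conditions, polynomial nonparametric rates in Hellinger distance survive the modification without logarithmic loss.

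Two requirements have to be reconciled. First, to keep $P_f$ close to the empirical measure, the prior must tolerate exponential tilts of $f$ along a system of brackets for $\mathcal F$. Second, no single system of brackets suits all densities, so the directions must move with $f$, and this destroys the usual change of variables. We attach the directions to an *anchor* density, allow only a bounded final tilt away from the anchor, and let the anchor itself perform a killed random walk. The walk can absorb any final tilt at a small cost. This yields a data-free inequality between marginal likelihoods (Lemma 1), from which tightness and Gaussianity both follow.

Several ingredients have precedents. Exponential tilts are the main device in [19] and [8]. Adding a least favourable direction to a prior is proposed, for one functional, in [16]. Iterated tilting is central to targeted maximum likelihood [20]. Heavy-tailed coefficients with rapidly decreasing scales come from [1], and chaining with brackets goes back to [14]. Our Hellinger bound uses the summability method of [2] and [23].

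### 1.1 Definition

Let $(\mathcal X,\mu)$ be a probability space. Densities are taken with respect to $\mu$, and $P_f$ is the law with density $f$. On $\mathbb R^d$, any $\mu$ with a positive Lebesgue density gives all absolutely continuous laws. We write $Ph=\int h\,dP$.

Let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $[0,1]$. Let $N_{[\,]}(s,\mathcal F,L^2(P))$ be the least number of brackets $\{h:l\le h\le u\text{ everywhere}\}$ with $P(u-l)^2\le s^2$ needed to cover $\mathcal F$. Our only assumption on $\mathcal F$ is
$$
\int_0^1\sqrt{H(s)}\,ds<\infty,\qquad H(s):=\sup_f\log N_{[\,]}(s,\mathcal F,L^2(P_f)),\tag{1}
$$
where the supremum runs over all densities.

For a positive density $g$ and a bounded measurable $v$, set $T(g,v)=ge^v/P_ge^v$. With $\operatorname{osc}v=\sup v-\inf v$, one has
$$
T(T(g,v),v')=T(g,v+v'),\qquad |\log T(g,v)-\log T(g,v')|\le\operatorname{osc}(v-v').\tag{2}
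$$

*The base prior.* Let $\mathbb B$ be a separable Banach space of bounded measurable functions under the supremum norm, with a dense sequence $(s_i)_{i\ge1}$. Let $\Pi_0$ be any Borel probability measure on $\mathbb B$. The prior to be modified is the law of $T(1,V)$ with $V\sim\Pi_0$.

*The dictionary of a density.* Fix a positive density $g$. For each $k\ge1$, cover $\mathcal F$ by at most $e^{H(2^{-k})}$ brackets of $L^2(P_g)$-size $2^{-k}$. Make the covering sets disjoint, and take successive common refinements, intersecting the brackets. Starting from $\mathcal P_0=\{\mathcal F\}$ with the bracket $[0,1]$, this gives nested partitions $\mathcal P_k=\mathcal P_k(g)$ of $\mathcal F$. Each cell $C\in\mathcal P_k$ lies in a bracket $[l_C,u_C]$ contained in the bracket of its parent, and
$$
P_g(u_C-l_C)^2\le4^{-k},\qquad |\mathcal P_k|\le N_k:=\Big\lceil\exp\sum_{i=1}^kH(2^{-i})\Big\rceil .
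$$
Choose $h_C\in C$ for each cell. *Level $k\ge0$* of the dictionary consists of three lists:

1. the *increments* $l_C-l_{C'}$, $u_{C'}-u_C$ and $u_{C'}-l_{C'}$, for $C\in\mathcal P_{k+1}$ with parent $C'\in\mathcal P_k$;
2. the functions $h_C$, for $C\in\mathcal P_k$;
3. the products $h_Ch_{C'}$, for $C,C'\in\mathcal P_k$.

Pad these lists with zero functions to lengths $3N_{k+1}$, $N_k$ and $N_k^2$, and let $D_k$ be the total length. Concatenating the levels gives a sequence $(\varphi_j^g)_{j\ge1}$ of $[0,1]$-valued functions. The level and the list to which an index $j$ belongs do not depend on $g$. An increment $\varphi$ of level $k$ satisfies $P_g\varphi^2\le4^{-k}$. For $w\in\ell^1$, put
$$
\Phi_gw=\sum_jw_j\varphi_j^g,\qquad\text{so that}\qquad\operatorname{osc}(\Phi_gw)\le\|w\|_1 .
$$

*The coefficients.* Condition (1) gives $\sum_k2^{-k}\sqrt{\log D_k}<\infty$. We can therefore fix numbers $c_k$ such that
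$$
c_k\ge2^k\vee\log D_k,\qquad c_k/\log D_k\to\infty,\qquad\sum_{k\ge0}2^{-k}\sqrt{c_k}<\infty.\tag{3}
$$
Set $\sigma_j=e^{-c_k}$ for $j$ in level $k$. By (3), $\sum_j\sigma_j^\gamma<\infty$ for every $\gamma>0$. Let $\nu$ be the law of $w=(\sigma_j\xi_j)_j$, where the $\xi_j$ are independent standard Cauchy variables. Since $\sum_jE|w_j|^{1/2}<\infty$, the measure $\nu$ is carried by $\ell^1$.

Let $S=\sum_j\sqrt{\sigma_j}$. For $m\ge1$, let $[w]_m$ be obtained by rounding each $w_j$ to the nearest multiple of $\sqrt{\sigma_j}/(mS)$. Then
$$
\|w-[w]_m\|_1\le1/(2m).\tag{4}
$$
By Lemma 3, $[w]_m$ has a discrete law under $\nu$, and $R_m:=\sum_z\nu([w]_m=z)^{2/3}$ is finite. Define
$$
q_m=(4m^2R_m)^{-3/2},\qquad\varpi(z)=\sum_{m\ge1}q_m\,\nu([w]_m=z).
$$
This discrete measure satisfies
$$
\sum_z\varpi(z)^{2/3}\le\sum_mq_m^{2/3}R_m<1/2,\tag{5}
$$
so its total mass $|\varpi|$ is less than $1/2$. Finally, for $\|w\|_1<1$ set
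$$
U(w)=\frac1{1-\|w\|_1},\qquad\chi(w)=e^{-U(w)},
$$
and set $\chi(w)=0$ otherwise.

**Definition 1.** The prior $\Pi$ is the law of the density $f$ produced by the following three independent draws.

1. Draw $V\sim\Pi_0$ and an independent integer $I$ with $P(I=i)=2^{-i}$, and condition the pair on $\|V-s_I\|_\infty\le1/2$. Set $g_0=T(1,s_I)$ and $r=V-s_I$.
2. Draw $N$ with $P(N=k)=(1-|\varpi|)|\varpi|^k$, $k\ge0$, and $z_1,\dots,z_N$ independently from $\varpi/|\varpi|$. Set $g_k=T(g_{k-1},\Phi_{g_{k-1}}z_k)$. The *anchor* is $g=g_N$.
3. Draw $w$ from the law proportional to $\chi\,d\nu$, and set $f=T(g,r+\Phi_gw)$.

Thus $\log f$ equals $V$ plus a random perturbation and a normalising constant. Nothing depends on $n$. The anchor takes only countably many values, so the choice of brackets raises no measurability issue. By (2),
$$
f\le e^2g\le8g.\tag{6}
$$

### 1.2 Function spaces and examples

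We write $\ell^\infty(\mathcal F)$ for the space of bounded functions on $\mathcal F$, with supremum norm $\|\cdot\|_{\mathcal F}$. The bounded-Lipschitz distance between laws on this space is denoted by $\beta$. For a probability measure $Q\ll\mu$, the $Q$-Brownian bridge $\mathbb G_Q$ is the centred Gaussian process with covariance $Q(hh')-Qh\,Qh'$. Under (1) it has a tight version in $\ell^\infty(\mathcal F)$. Dudley's bound ([22], Corollary 2.2.8) gives, with a universal constant $C$,
$$
E\sup_{h,h'\in\mathcal F:\ Q(h-h')^2\le s^2}|\mathbb G_Qh-\mathbb G_Qh'|\le\omega(s):=C\int_0^s\sqrt{1+H(t)}\,dt.\tag{7}
$$
The Hellinger distance is $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_{L^2(\mu)}$. The Hölder spaces $\mathcal C^\alpha[0,1]^d$, $\alpha>0$, are as in [22], Section 2.7.1.

The main example of (1) is the class of indicators of the orthants $(-\infty,t]\subset\mathbb R^d$, with $\mu$ absolutely continuous. Cutting each axis into $m$ intervals of equal marginal $P_f$-mass gives $m^d$ brackets of size $\sqrt{d/m}$. Hence $H(s)\le d\log\lceil d/s^2\rceil$. For this class, $\|\cdot\|_{\mathcal F}$ is the Kolmogorov norm of the distribution function.

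Condition (1) also holds for the monotone functions from $\mathbb R$ to $[0,1]$, and for the $[0,1]$-valued members of a Hölder ball of order greater than $d/2$ on $[0,1]^d$ ([22], Theorem 2.7.5 and Corollary 2.7.2). It is stable under finite unions and products of classes.

### 1.3 Outline

The results are stated in Section 2: convergence rates come first, then the Donsker theorem, then two negative results. The three theorems are proved in Section 3. Section 4 contains the remaining proofs and an estimate on Cauchy variables.

## 2 Main results

Call $x=(x_1,\dots,x_n)$ *admissible* if $\int\prod_if(x_i)\,d\Pi(f)<\infty$. This marginal likelihood is positive everywhere and has $\mu^n$-integral one. So $\mu^n$-almost every $x$ is admissible, and for such $x$ Bayes' formula defines the posterior $\Pi[\cdot\mid x]$. We write $\mathbb P_n=n^{-1}\sum_i\delta_{x_i}$ for the empirical measure and $\bar f_n$ for the posterior mean.

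### 2.1 Posterior convergence rates

The first result is a posterior analogue of the Dvoretzky–Kiefer–Wolfowitz inequality. No sampling distribution appears in it.

**Theorem 1.** *Assume (1) and let $\Pi$ be as in Definition 1. There is a constant $C$, not depending on $\Pi_0$, such that for all $n\ge1$, all admissible $x\in\mathcal X^n$ and all $y>0$,*
$$
\Pi\big[\sqrt n\,\|P_f-\mathbb P_n\|_{\mathcal F}>Cy\mid x\big]\le3e^{-y^2}.
$$

One might fear that a posterior tied so closely to the empirical measure undersmooths. The next theorem shows that it does not. Its hypotheses concern the base prior only. They are the usual ones for log-density priors [10], [21], and $N(\varepsilon,S,\|\cdot\|_\infty)$ denotes a covering number.

**Theorem 2.** *Assume (1) and let $\Pi$ be as in Definition 1. Let $X_1,\dots,X_n$ be i.i.d. with density $f_0=T(1,v_0)$, where $v_0\in\mathbb B$. Let $\tilde\varepsilon_n\le\varepsilon_n\to0$, and suppose that for some $\rho>0$, some Borel sets $S_n\subset\mathbb B$ and all large $n$, one has $n\tilde\varepsilon_n^2\ge n^\rho$ and*
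$$
\Pi_0(\|V-v_0\|_\infty\le\tilde\varepsilon_n)\ge e^{-n\tilde\varepsilon_n^2},\qquad
\Pi_0(S_n^c)\le e^{-4n\tilde\varepsilon_n^2},\qquad
\log N(\varepsilon_n,S_n,\|\cdot\|_\infty)\le n\varepsilon_n^2.\tag{8}
$$
*Then, with probability tending to one,*
$$
\Pi[d_H(f,f_0)>8\varepsilon_n\mid X]\le2e^{-n\tilde\varepsilon_n^2/2}
\qquad\text{and}\qquad d_H(\bar f_n,f_0)\le9\varepsilon_n .
$$

The modification does not depend on $v_0$ or on the rates, so any adaptation established through (8) is inherited. For instance, by Theorem 3.1 of [21], the randomly rescaled squared-exponential Gaussian field satisfies (8) for every $\alpha>0$ and $v_0\in\mathcal C^\alpha[0,1]^d$, with rates $n^{-\alpha/(2\alpha+d)}$ up to logarithmic factors.

### 2.2 Donsker-type theorem

For an admissible $x\in\mathcal X^n$ and a probability measure $Q\ll\mu$, set
$$
\Delta_n(x,Q)=\beta\Big(\mathcal L\big(\sqrt n(P_f-\mathbb P_n)\mid x\big),\mathcal L(\mathbb G_Q)\Big)+\sqrt n\,\|P_{\bar f_n}-\mathbb P_n\|_{\mathcal F},
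$$
$$
\delta_n(x,Q)=\sup_{h,h'\in\mathcal F\cup\{1\}}|(\mathbb P_n-Q)(hh')| .
$$

**Theorem 3** (Donsker's theorem at every density). *Assume (1) and let $\Pi$ be as in Definition 1, with an arbitrary base prior $\Pi_0$ on $\mathbb B$.*

*(i) For every $\varepsilon>0$ there are $\delta>0$ and $n_1$ such that $\Delta_n(x,Q)\le\varepsilon$ whenever $n\ge n_1$, $x\in\mathcal X^n$ is admissible, $Q\ll\mu$ and $\delta_n(x,Q)\le\delta$.*

*(ii) Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary density $f_0$. Then $\Delta_n(X,P_{f_0})\to0$ almost surely. Moreover, for every $\varepsilon>0$,*
$$
\sup_{f_0}P^{n}_{f_0}\big(\Delta_n(X,P_{f_0})>\varepsilon\big)\to0,
$$
*where the supremum is over all densities and probabilities are outer probabilities if necessary.*

Because of the second term in $\Delta_n$, the posterior may equally be centred at its mean. For the same reason, plugging in $\bar f_n$ is asymptotically equivalent to using $\mathbb P_n$ over $\mathcal F$. Specialising to distribution functions gives the following.

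**Corollary 1.** *For each $d\ge1$ there is a prior on Lebesgue densities on $[0,1]^d$, not depending on $n$, with the following properties.*

*(a) The conclusions of Theorems 1 and 3 hold for the distribution function in the Kolmogorov norm.*

*(b) For every $\alpha>0$ and every strictly positive density $f_0\in\mathcal C^\alpha[0,1]^d$, there is a constant $M$ such that*
$$
E^n_{f_0}\Pi\big[d_H(f,f_0)>Mn^{-\alpha/(2\alpha+d)}\mid X\big]\to0 .
$$

*(c) Let $d=1$ and $\gamma\in(0,1)$. Let $\bar F_n$ be the distribution function of $\bar f_n$, and let $k_n$ be the posterior $(1-\gamma)$-quantile of $\sqrt n\|F-\bar F_n\|_\infty$. Then*
$$
\sup_{f_0}\Big|P^n_{f_0}\big(\sqrt n\|F_0-\bar F_n\|_\infty\le k_n\big)-(1-\gamma)\Big|\to0,
$$
*where the supremum is over all densities.*

### 2.3 Two negative results

Standard priors are far from satisfying Theorem 3. Over all densities, they attain no rate at all for the distribution function.

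**Proposition 1.** *Let $\Pi'$ be one of the following priors on $[0,1)$:*

*(a) a Pólya tree on the dyadic partition, with arbitrary positive parameters, whose draws are almost surely atomless;*

*(b) the law of $T(1,V)$, where $\mu$ is Lebesgue measure and $Ee^{t\|V\|_\infty}<\infty$ for all $t$, as holds for Gaussian $V$ in $\mathbb B$.*

*For every positive sequence $r_n\to0$ there is a density $f_0$ such that, for all large $n$ and all data $x$,*
$$
\Pi'[\|F-F_0\|_\infty\le r_n\mid x]\le1/n .
$$
*Here the posterior is the conjugate one in case (a), and is given by Bayes' formula in case (b).*

Our prior depends on $\mathcal F$. This cannot be avoided, even for classes consisting of a single indicator.

**Proposition 2.** *Let $\Pi'$ be any prior on Lebesgue densities on $[0,1]$, with any version of its posterior, and let $r_n\to0$. There are a density $f_0$ with values in $[1/2,3/2]$ and a Borel set $A$ such that, for infinitely many $n$,*
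$$
E_{f_0}^n\Pi'\big[|P_f(A)-P_{f_0}(A)|>r_n\mid X\big]\ge1/3 .
$$

### 2.4 Discussion

Hill [12] showed that no countably additive exchangeable model without ties can give equal predictive probability to the $n+1$ intervals between the order statistics $x_{(i)}$. Our results give an approximate version of this impossible property. For $d=1$, the proof of Corollary 1(c) shows that
$$
\max_i|\bar F_n(x_{(i)})-i/(n+1)|=o(n^{-1/2}),
$$
uniformly over admissible data without ties. Some restriction such as admissibility is needed, since a continuous $F$ cannot approximate an $F_n$ with a large jump. For data with many ties, the random walk of the anchor can concentrate on the tied value indefinitely, and the marginal likelihood is infinite.

The construction has limitations. Unlike a Pólya tree, the prior is not conjugate, and we do not address computation. Our density rates are in Hellinger distance; we prove no counterpart of the supremum-norm rate or of the multiscale limit theorem of [4]. Finally, (1) is a sufficient condition. We do not know whether it can be replaced by the uniform Donsker property of $\mathcal F$.

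## 3 Proofs

### 3.1 Preliminaries and notation

In Sections 3.1–3.3 the data $x\in\mathcal X^n$ are admissible and non-random. Let $\Gamma$ be the prior law of $(g,r)$. Comparing walks of lengths $N$ and $N+1$ in Definition 1 shows that, for measurable $\psi\ge0$,
$$
\int\sum_z\varpi(z)\,\psi\big(T(g,\Phi_gz),r\big)\,d\Gamma(g,r)\le\int\psi\,d\Gamma.\tag{9}
$$
Indeed, the left side is exactly the contribution of the event $\{N\ge1\}$ to the right side.

Write
$$
L(g,r,w)=\prod_{i=1}^nT(g,r+\Phi_gw)(x_i),\qquad
M=\iint L\,\chi\,d\nu\,d\Gamma,\qquad M^*=\iint L\,d\nu\,d\Gamma .
$$
The posterior law of $(g,r,w)$ is $M^{-1}L\chi\,d\nu\,d\Gamma$. We denote it by $\Pi_x$, and its expectation by $E_x$. For bounded $\varphi$, set
$$
Z(\varphi)=\sqrt n\,(P_f-\mathbb P_n)\varphi .
$$
We abbreviate $\varphi_j^g$ to $\varphi_j$, and let $e_j$ be the $j$-th unit vector of $\ell^1$. Put
$$
\Lambda_n=3-\log q_n-\log\nu([w]_n=0).
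$$
Then $\Lambda_n\to\infty$, and by Lemma 3, $\Lambda_n=O(n^\gamma)$ for every $\gamma>0$.

**Lemma 1.** *One has $M^*\le e^{\Lambda_n}M$. Consequently $E_xe^U\le e^{\Lambda_n}$ and $E_xU^2\le\Lambda_n^2$.*

*Proof.* Let $A=\int L(g,r,0)\,d\Gamma$. By (2) and (4),
$$
L(g,r,w)\le e^{1/2}L(g,r,[w]_n)=e^{1/2}L\big(T(g,\Phi_g[w]_n),r,0\big).
$$
Integrate this inequality, and use $q_n\nu([w]_n=z)\le\varpi(z)$ together with (9). This gives $q_nM^*\le e^{1/2}A$.

On the event $[w]_n=0$ we have $\|w\|_1\le1/(2n)$, so $\chi(w)\ge e^{-2}$ and $L(g,r,w)\ge e^{-1/2}L(g,r,0)$. Hence $M\ge e^{-5/2}\nu([w]_n=0)A$. The first claim follows.

Next, $E_xe^U=E_x[1/\chi]\le M^*/M$. Since $U\ge1$ and $y\mapsto(\log y)^2$ is increasing and concave on $[e,\infty)$, Jensen's inequality gives the last claim. □

So, whatever the data, the posterior keeps away from the boundary of the constraint $\|w\|_1<1$. This leaves room to shift $w$. Fix $n_0\ge256$ such that $\Lambda_n\le n^{1/8}/2$ for $n\ge n_0$.

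**Lemma 2.** *Let $n\ge n_0$ and $y\ge1$. There is an event $G_y$ with $\Pi_x(G_y^c)\le e^{-(\Lambda_n\vee y^2)}$ such that, for every $k\ge0$,*
$$
\Pi_x\Big(G_y\cap\Big\{\max_\varphi Z(\varphi)>16\,y\,2^{-k}\sqrt{c_k}\Big\}\Big)\le e^{-y^2c_k},
$$
*where the maximum is over the increments of level $k$. If $y^2c_k<\Lambda_n$, the same bound holds with $-Z$ in place of $Z$.*

*Proof.* Let $G=\{U\le n^{1/8}\}$. By Lemma 1, $\Pi_x(G^c)\le e^{\Lambda_n-n^{1/8}}\le e^{-\Lambda_n}$. Take $G_y=G$ if $y^2<\Lambda_n$, and let $G_y$ be the whole space otherwise.

*Step 1, a lower bound on a likelihood ratio.* Let $j$ index an increment of level $k$. For $t=\lambda/\sqrt n\ge-1$, put
$$
\mathcal R=\frac{L(g,r,w-te_j)}{L(g,r,w)}=\exp\big\{-nt\,\mathbb P_n\varphi_j-n\log P_fe^{-t\varphi_j}\big\}.
$$
Since $0\le\varphi_j\le1$, we have $-t\varphi_j\le1$. We use $e^s\le1+s+s^2$ for $s\le1$, and the bound $P_f\varphi_j^2\le8\cdot4^{-k}$, which follows from (6). This yields
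$$
\mathcal R\ge\exp\{\lambda Z(\varphi_j)-8\lambda^24^{-k}\}.\tag{10}
$$

*Step 2, upper bounds on its posterior mean.* Translating the argument of a Cauchy density of scale $\sigma_j$ by $t$ changes its value by a factor at most $(1+|t|/\sigma_j)^2$. Using $\chi\le1$, a change of variables and Lemma 1, we get
$$
E_x\mathcal R\le(1+|t|/\sigma_j)^2M^*/M\le(1+|t|/\sigma_j)^2e^{\Lambda_n}.\tag{11}
$$
Now suppose that $|t|\le n^{-1/4}$ and that $G$ holds. Then $1-\|w-te_j\|_1\ge1/U-|t|\ge1/(2U)$, and therefore $U(w-te_j)-U(w)\le2U^2|t|\le2$. Thus $\chi(w)\le e^2\chi(w-te_j)$. The same change of variables gives
$$
E_x[\mathbf 1_G\mathcal R]\le e^2(1+|t|/\sigma_j)^2.\tag{12}
$$

*Step 3, choice of $\lambda$.* Set $b=y^2c_k\ge1$ and $|\lambda|=y2^k\sqrt{c_k}$. Then $\lambda^24^{-k}=b$, and $|\lambda|\le b^{3/2}$ by (3). Hence
$$
1+|t|/\sigma_j\le1+b^{3/2}e^b\le e^{2b}.
$$
If $b\ge\Lambda_n$, take $\lambda>0$ and use (11). If $b<\Lambda_n$, then $G_y=G$ and $|t|\le n^{3/16-1/2}\le n^{-1/4}$, so (10) and (12) apply for both signs of $\lambda$. In all cases $E_x[\mathbf 1_{G_y}\mathcal R]\le e^{6b}$, and (10) gives
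$$
E_x\big[\mathbf 1_{G_y}e^{\lambda Z(\varphi_j)}\big]\le e^{14b}.
$$
By Markov's inequality, $\Pi_x(G_y\cap\{\lambda Z(\varphi_j)>16b\})\le e^{-2b}$. A union bound over at most $D_k\le e^b$ indices completes the proof. □

### 3.2 Proof of Theorem 1

Set $\eta_K=16\sum_{k\ge K}2^{-k}\sqrt{c_k}$. By (3), $\eta_K$ is finite and tends to zero. Suppose that
$$
Z(\varphi)\le16\,y\,2^{-k}\sqrt{c_k}\quad\text{for all increments }\varphi\text{ of all levels }k\ge K.\tag{13}
$$
Let $h\in\mathcal F$, and let $C_k\in\mathcal P_k(g)$ be the cell containing $h$. For $J>K$ we have $\mathbb P_n(h-l_{C_J})\ge0$, so
$$
Z(h-l_{C_K})\le\sum_{k=K}^{J-1}Z(l_{C_{k+1}}-l_{C_k})+\sqrt n\,P_f(h-l_{C_J}).
$$
By (6), the last term is at most $3\sqrt n\,2^{-J}$. Let $J\to\infty$, and argue in the same way with the upper brackets. We find that (13) implies
$$
Z(h-l_C)\le y\eta_K,\qquad Z(u_C-h)\le y\eta_K\qquad\text{for all }h\in C\in\mathcal P_K(g).\tag{14}
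$$

For $K=0$ the bracket is $[0,1]$, and $Z$ vanishes on constants. So (14) reads $\|Z\|_{\mathcal F}\le y\eta_0$. By Lemma 2, for $n\ge n_0$ and $y\ge1$,
$$
\Pi_x(\|Z\|_{\mathcal F}>y\eta_0)\le e^{-y^2}+\sum_{k\ge0}e^{-y^22^k}\le3e^{-y^2}.
$$
For $y<1$ the claimed bound exceeds one. For $n<n_0$ we have $\|Z\|_{\mathcal F}\le\sqrt{n_0}$. The theorem follows with $C=\eta_0\vee\sqrt{n_0}$. □

### 3.3 Proof of Theorem 3

For part (i), consider any sequence of sample sizes $n\to\infty$, admissible data $x=x^{(n)}$ and laws $Q=Q_n\ll\mu$ such that $\delta_n:=\delta_n(x,Q)\to0$. It suffices to show that $\Delta_n(x,Q)\to0$.

Fix $K\ge2$, and define $\pi h=h_C$ for $h\in C\in\mathcal P_K(g)$. The map $\pi$ is random only through the anchor $g$. Take $\mathbb G_Q$ independent of $g$. We compare successively $Z$, $Z\circ\pi$, $\mathbb G_Q\circ\pi$ and $\mathbb G_Q$.

*Step 1, from $Z$ to $Z\circ\pi$.* Apply Lemma 2 with $y=1$, noting that $c_K<\Lambda_n$ for large $n$. Outside an event of posterior probability at most $3e^{-2^K}+o(1)$, the bounds (14) hold, and also $-Z(u_C-l_C)\le\eta_K$ for all $C\in\mathcal P_K(g)$. For $h,h'\in C$, we then have
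$$
Z(h)-Z(h')=Z(h-l_C)+Z(u_C-h')-Z(u_C-l_C)\le3\eta_K .
$$
Therefore
$$
\beta\big(\mathcal L(Z),\mathcal L(Z\circ\pi)\big)\le3\eta_K+6e^{-2^K}+o(1).\tag{15}
$$

*Step 2, integration by parts.* Let $j$ be any index of level $K$, and write $\partial_j=\partial/\partial w_j$. Direct differentiation gives
$$
\partial_j\log L=-\sqrt n\,Z(\varphi_j),\qquad\partial_jZ(\varphi)=\sqrt n\operatorname{Cov}_f(\varphi,\varphi_j).
$$
Given $g$, $r$ and the other coordinates of $w$, the posterior density of $w_j$ is Lipschitz and compactly supported. Almost everywhere on its support, its logarithmic derivative differs from $-\sqrt nZ(\varphi_j)$ by at most $\sigma_j^{-1}+U^2$.

Let $\psi$ be a smooth complex function of finitely many $Z(\varphi_i)$, with $|\psi|\le1$ and bounded gradient. Integrating by parts in $w_j$ gives
$$
\Big|E_x\big[\psi Z(\varphi_j)-n^{-1/2}\partial_j\psi\mid g\big]\Big|\le\kappa(g):=\frac{e^{c_K}+E_x[U^2\mid g]}{\sqrt n}.\tag{16}
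$$
By Lemma 1, $E_x\kappa(g)\le(e^{c_K}+\Lambda_n^2)/\sqrt n\to0$.

First take $\psi=Z(\varphi_j)/\sqrt{1+Z(\varphi_j)^2}$. Then $n^{-1/2}\partial_j\psi\le\operatorname{Var}_f\varphi_j\le1/4$ and $|Z(\varphi_j)|\le1+\psi Z(\varphi_j)$. So $E_x|Z(\varphi_j)|\le2$ for large $n$, and
$$
\zeta:=\max_{j\text{ in level }K}|(P_f-\mathbb P_n)\varphi_j|\qquad\text{satisfies}\qquad E_x\zeta\le2D_K/\sqrt n\to0.\tag{17}
$$

*Step 3, from $Z\circ\pi$ to $\mathbb G_Q\circ\pi$.* Let $Y\in\mathbb R^{N_K}$ be the vector of the $Z(h_C)$, $C\in\mathcal P_K(g)$, padded with zeros. Let $\Sigma_g$ be the corresponding covariance matrix of $\mathbb G_Q$. Level $K$ contains the functions $h_C$ and their products. Hence each $\operatorname{Cov}_f(h_C,h_{C'})$ is within $3(\zeta+\delta_n)$ of the matching entry of $\Sigma_g$.

For $a\in\mathbb R^{N_K}$, put $\theta(s)=E_x[e^{\mathrm is\langle a,Y\rangle}\mid g]$. Apply (16) with $\psi=e^{\mathrm is\langle a,Y\rangle}$ at the indices of the $h_C$, and sum with weights $a_C$. For $s\in[0,1]$, this gives
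$$
\big|\theta'(s)+s\,(a^T\Sigma_ga)\,\theta(s)\big|\le(\|a\|_1+\|a\|_1^2)\,\epsilon(g),
$$
where $\epsilon(g)=\kappa(g)+3E_x[\zeta\mid g]+3\delta_n$. Integrating the derivative of $\theta(s)\exp(s^2a^T\Sigma_ga/2)$ over $[0,1]$ yields
$$
\big|\theta(1)-e^{-a^T\Sigma_ga/2}\big|\le(\|a\|_1+\|a\|_1^2)\,\epsilon(g).
$$

The dimension $N_K$ is fixed, and the matrices $\Sigma_g$ range over a bounded set. By Lévy's continuity theorem and a subsequence argument, the bounded-Lipschitz distance between $\mathcal L(Y\mid g)$ and $N(0,\Sigma_g)$ tends to zero uniformly as $\epsilon(g)\to0$. Moreover $E_x\epsilon(g)\to0$. Given $g$, the process $Z\circ\pi$ is a 1-Lipschitz image of $Y$. Averaging over $g$, we obtain
$$
\beta\big(\mathcal L(Z\circ\pi),\mathcal L(\mathbb G_Q\circ\pi)\big)\to0.\tag{18}
$$

*Step 4, from $\mathbb G_Q\circ\pi$ to $\mathbb G_Q$.* For $h\in C\in\mathcal P_K(g)$ we have $(h-h_C)^2\le u_C-l_C$. The function $u_C-l_C$ belongs to level $K$, so
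$$
Q(h-h_C)^2\le\mathbb P_n(u_C-l_C)+4\delta_n\le P_f(u_C-l_C)+\zeta+4\delta_n\le3\cdot2^{-K}+\zeta+4\delta_n .
$$
By (17), with posterior probability tending to one the anchor satisfies $\sup_hQ(h-\pi h)^2\le4\cdot2^{-K}$. Combining (7), (15) and (18) gives
$$
\limsup_n\beta\big(\mathcal L(Z),\mathcal L(\mathbb G_Q)\big)\le3\eta_K+6e^{-2^K}+\omega(2^{1-K/2}).
$$
The right side tends to zero as $K\to\infty$.

*Step 5, the posterior mean.* Clip $Z(h)$ to an interval $[-B,B]$. The clipped version of $\mathbb G_Qh$ has mean zero by symmetry. Hence
$$
\sup_h|E_xZ(h)|\le(B+1)\,\beta\big(\mathcal L(Z),\mathcal L(\mathbb G_Q)\big)+E_x\big[\|Z\|_{\mathcal F}\mathbf 1\{\|Z\|_{\mathcal F}>B\}\big].
$$
By Theorem 1, the last term tends to zero as $B\to\infty$, uniformly in $n$. The left side equals $\sqrt n\|P_{\bar f_n}-\mathbb P_n\|_{\mathcal F}$, so part (i) is proved.

*Step 6, random data.* Under any $f_0$ the sample is almost surely admissible. Fix $s>0$. By multiplying brackets, the products $hh'$ with $h,h'\in\mathcal F\cup\{1\}$ can be covered by $(e^{H(s)}+1)^2$ brackets with values in $[0,1]$ and $L^1(P_{f_0})$-size at most $2s$. Thus $\delta_n(X,P_{f_0})$ is at most $2s$ plus the maximum of $|(\mathbb P_n-P_{f_0})\varphi|$ over the endpoints $\varphi$ of these brackets.

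This maximum tends to zero almost surely. Its expectation is at most $(e^{H(s)}+1)^2/\sqrt n$, for every $f_0$. Part (ii) now follows from part (i). □

### 3.4 Proof of Theorem 2

We regard $\Pi$ as the law of $(I,V,N,z_1,\dots,z_N,w)$. It has a bounded density with respect to the measure
$$
2^{-i}\,\Pi_0(dV)\prod_{k\le N}\varpi(z_k)\,\nu(dw).
$$
This density is bounded away from zero where $\|V-s_i\|_\infty\le1/2$ and $\|w\|_1\le1/2$. For an event $A$, write
$$
J_n(A)=\int_A\prod_{m=1}^n\frac f{f_0}(X_m)\,d\Pi .
$$
Since $n\tilde\varepsilon_n^2\ge n^\rho$, both $\Lambda_n$ and $\log R_n$ are $o(n\tilde\varepsilon_n^2)$.

*Step 1, the denominator.* Fix $i_0$ with $\|s_{i_0}-v_0\|_\infty\le1/4$, and let
$$
A_0=\{I=i_0,\ N=0,\ [w]_n=0,\ \|V-v_0\|_\infty\le\tilde\varepsilon_n\}.
$$
By (8), $\Pi(A_0)\ge e^{-(1+o(1))n\tilde\varepsilon_n^2}$. On $A_0$, the likelihood of $f$ is at least $e^{-1/2}$ times that of $T(1,V)$.

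The function $\log(T(1,V)/f_0)$ has oscillation at most $2\tilde\varepsilon_n$. By Hoeffding's lemma, its $P_{f_0}$-mean is at least $-\tilde\varepsilon_n^2/2$. Its average over $A_0$ has the same two properties, and so has variance at most $\tilde\varepsilon_n^2$. Jensen's and Chebyshev's inequalities now show that, with probability tending to one,
$$
J_n(A_0)\ge e^{-1/2}\,\Pi(A_0)\,e^{-n\tilde\varepsilon_n^2}\ge e^{-3n\tilde\varepsilon_n^2}.\tag{19}
$$

*Step 2, outside the sieve.* We have $E^n_{f_0}J_n(V\notin S_n)\le Ce^{-4n\tilde\varepsilon_n^2}$. By Markov's inequality and (19), $\Pi[V\notin S_n\mid X]\le e^{-n\tilde\varepsilon_n^2/2}$ with probability tending to one.

*Step 3, inside the sieve.* Partition $S_n$ into at most $e^{n\varepsilon_n^2}$ Borel sets of diameter at most $2\varepsilon_n$. Partition $\{V\in S_n\}$ into cells $A$ by fixing the set containing $V$ and the values of $I,N,z_1,\dots,z_N$ and $[w]_n$. By (5), for large $n$,
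$$
\sum_A\Pi(A)^{2/3}\le Ce^{n\varepsilon_n^2}R_n\sum_{i\ge1}2^{-2i/3}\sum_{N\ge0}2^{-N}\le e^{2n\varepsilon_n^2}.\tag{20}
$$

Within a cell the anchor is fixed, and so is the dictionary. By (2) and (4), two log-densities from the same cell differ by at most $4\varepsilon_n+1/n\le5\varepsilon_n$. Their Hellinger distance is therefore at most $e^{5\varepsilon_n/2}-1\le3\varepsilon_n$ for large $n$.

Suppose that $A$ contains a density at distance more than $8\varepsilon_n$ from $f_0$. By convexity of $d_H^2$, every mixture $p$ of densities from $A$ satisfies $d_H(p,f_0)\ge5\varepsilon_n$. The inequality $p^{2/3}f_0^{1/3}\le(p+2\sqrt{pf_0})/3$ then gives
$$
P_{f_0}(p/f_0)^{2/3}\le1-d_H^2(p,f_0)/3\le e^{-8\varepsilon_n^2}.
$$
Each ratio $J_m(A)/J_{m-1}(A)$ has the form $(p/f_0)(X_m)$, for such a mixture $p$ depending only on $X_1,\dots,X_{m-1}$. Successive conditioning yields
$$
E^n_{f_0}J_n(A)^{2/3}\le\Pi(A)^{2/3}e^{-8n\varepsilon_n^2}.
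$$
Let $B_n=\{V\in S_n,\ d_H(f,f_0)>8\varepsilon_n\}$. Subadditivity of $t\mapsto t^{2/3}$ and (20) give $E^n_{f_0}J_n(B_n)^{2/3}\le e^{-6n\varepsilon_n^2}$. Hence $J_n(B_n)\le e^{-4n\varepsilon_n^2}$ with probability tending to one. Together with (19) and Step 2, this proves the first claim.

For the second claim, convexity gives $d_H^2(\bar f_n,f_0)\le64\varepsilon_n^2+4e^{-n\tilde\varepsilon_n^2/2}$. This is at most $81\varepsilon_n^2$ for large $n$. □

## 4 Appendix: remaining proofs

### 4.1 Proof of Corollary 1

Let $\mathcal F$ be the class of orthants and $\mathbb B=C[0,1]^d$. Part (a) holds for any base prior.

For (b), we use a base prior on nets, in the spirit of [10]. Let $\mathcal H(\alpha,R)$ be the union over $\alpha'\ge\alpha$ of the balls of radius $R$ in $\mathcal C^{\alpha'}$. These sets are nested in $\alpha$, and $\mathcal H(\alpha,R)$ is bounded in $\mathcal C^\alpha$. By Theorem 2.7.1 of [22], the logarithm of its $s$-packing number is at most $C(\alpha,R,d)s^{-d/\alpha}$.

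For positive integers $j,p,R$, take the union of those $\mathcal H(\alpha,R)$ whose $2^{-j}$-packing number is at most $e^p$. By nestedness, the union obeys the same packing bound. It therefore has a $2^{-j}$-net $\mathcal N_{j,p,R}$ with at most $e^p$ elements; if the union is empty, use $\{0\}$. Define $\Pi_0$ by drawing $(j,p,R)$ with probability proportional to $e^{-p}(jR)^{-2}$, and then drawing $V$ uniformly from $\mathcal N_{j,p,R}$.

The function $v_0=\log f_0$ lies in $\mathcal H(\alpha,R)$ for some integer $R$. Set $\tilde\varepsilon_n=An^{-\alpha/(2\alpha+d)}$. Choose $j$ with $\tilde\varepsilon_n/2<2^{-j}\le\tilde\varepsilon_n$, and $p=\lceil C(\alpha,R,d)2^{jd/\alpha}\rceil$. The first probability in (8) is then at least a constant times $e^{-2p}j^{-2}$. This exceeds $e^{-n\tilde\varepsilon_n^2}$ when $A$ and $n$ are large.

Let $S_n$ be the union of all nets whose indices $(j',p',R')$ satisfy $p'\le5n\tilde\varepsilon_n^2$ and $j',R'\le e^{5n\tilde\varepsilon_n^2}$. For large $n$ we have $\Pi_0(S_n^c)\le Ce^{-5n\tilde\varepsilon_n^2}$ and $\log|S_n|\le16n\tilde\varepsilon_n^2$. Theorem 2 applies with $\varepsilon_n=4\tilde\varepsilon_n$.

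For (c), note that $\mathcal F\cup\{1\}$ is closed under products. Theorem 1 therefore gives $\delta_n(x,P_{\bar f_n})\le C/\sqrt n$ for every admissible $x$. By Theorem 3(i), $\Delta_n(x,P_{\bar f_n})\to0$ uniformly over admissible $x$. In particular, $\sqrt n\|\bar F_n-F_n\|_\infty\to0$ uniformly.

For any continuous law $Q$ on the line, $\|\mathbb G_Q\|_{\mathcal F}$ has the Kolmogorov distribution. Its distribution function is continuous and strictly increasing on $(0,\infty)$. So $k_n$ converges, uniformly over admissible $x$, to the $(1-\gamma)$-quantile of that distribution. Finally, the law of $\sqrt n\|F_n-F_0\|_\infty$ does not depend on $f_0$ and converges to the Kolmogorov distribution. □

### 4.2 Proof of Proposition 1

We first find nested dyadic intervals $I_L$ such that, for each fixed $n$,
$$
\sup_xE[P(I_L)\mid x]\to0\qquad(L\to\infty).\tag{21}
$$
In case (b), the posterior mean density is bounded by $Ee^{2(n+1)\|V\|_\infty}/Ee^{-2n\|V\|_\infty}$. So $I_L=[0,2^{-L})$ will do.

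In case (a), let $I_l(t)$ be the dyadic interval of length $2^{-l}$ containing $t$. Let $a_l(t)$ be its Pólya tree parameter, and $b_l(t)$ that of its sibling. Put
$$
p_L(n,t)=\prod_{l=1}^L\Big(1-\frac{b_l(t)}{a_l(t)+b_l(t)+n}\Big).
$$
Let $\bar P$ be the prior mean. The formula for the second moment of a Beta variable gives
$$
E\sum_{|I|=2^{-L}}P(I)^2=\int p_L(1,t)\,d\bar P(t),
$$
where the sum is over dyadic intervals. The left side tends to zero because $P$ is atomless. Hence $p_L(1,t)\to0$ for some $t$, which means that $\sum_lb_l/(a_l+b_l+1)=\infty$ at this $t$. The same series diverges with $n$ in place of $1$, so $p_L(n,t)\to0$ for every $n$.

If $n_l$ denotes the number of observations in $I_l(t)$, conjugacy gives
$$
E[P(I_L(t))\mid x]=\prod_{l=1}^L\frac{a_l+n_l}{a_l+b_l+n_{l-1}}\le p_L(n,t).
$$
This proves (21).

Enlarging $r_n$ if necessary, assume that it is nonincreasing. Fix $n_1$ with $r_{n_1}\le1/4$. By (21), choose increasing integers $L_n$ with $\sup_xE[P(I_{L_n})\mid x]\le r_n/n$. Define the density
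$$
f_0=1-4r_{n_1}+\sum_{n\ge n_1}4(r_n-r_{n+1})\,|I_{L_n}|^{-1}\mathbf 1_{I_{L_n}} .
$$
Then $P_{f_0}(I_{L_n})\ge4r_n$ for $n\ge n_1$. If $\|F-F_0\|_\infty\le r_n$, it follows that $P(I_{L_n})\ge2r_n$. Markov's inequality concludes the proof. □

### 4.3 Proof of Proposition 2

We use a random-splitting argument of the kind found in [9]. The density and the set are built by induction. Suppose that the current density $p$ equals $1$ on $[0,a]$, and that the current set $A$ is disjoint from $[0,a]$. Initially $p=1$, $A=\varnothing$ and $a=1$.

Let $J=(a/2,a]$. Choose $n$, larger than all previous choices, with $r_n<|J|/16$. Cut $J$ into $m$ equal intervals, and select one half of each by independent fair coin flips. Let $B$ be the union of the selected halves, and set
$$
B'=J\setminus B,\qquad p^B=p+(\mathbf 1_B-\mathbf 1_{B'})/2 .
$$
Then $P_{p^B}(B)-P_{p^B}(B')=|J|/2$.

Suppose first that $X$ is a sample of size $n$ from $p$, independent of $B$, and that $f$ is a posterior draw. Given $f$, the variable $P_f(B)-P_f(B')$ is centred. Its variance is at most the largest $P_f$-mass of the $m$ intervals, so it tends to zero in probability as $m\to\infty$. Sampling $X$ from $p^B$ instead changes the joint law by a density bounded by $(3/2)^n$, so this convergence persists.

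We may thus fix $m$ and $B$ such that, under $p^B$, one has $|P_f(B)-P_f(B')|\le|J|/4$ with probability at least $0.9$. On this event the estimation errors for $A\cup B$ and $A\cup B'$ differ by at least $|J|/4$. For one of these two sets, the absolute error is then at least $|J|/8$ with probability at least $0.45$. Replace $A$ by that set and $p$ by $p^B$.

Now choose $a'<a/2$ so small that the following holds. After any change of the set inside $[0,a']$, and any change of the density there with values in $[1/2,3/2]$, the error at sample size $n$ is still at least $|J|/16$ with probability at least $1/3$. This is possible for three reasons: $P_f[0,a']\to0$ for every $f$, the true probability of the set changes by at most $3a'/2$, and the law of the sample changes by at most $na'$ in total variation.

Continue with $a'$ in place of $a$. The limiting density and set have the required property. □

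### 4.4 A lemma on Cauchy variables

**Lemma 3.** *Under $\nu$, the vector $[w]_m$ has finitely many nonzero coordinates almost surely. For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all $m\ge1$,*
$$
\log R_m\le C_\gamma m^\gamma,\qquad-\log\nu([w]_m=0)\le C_\gamma m^\gamma .
$$

*Proof.* Put $\tau_j=mS\sqrt{\sigma_j}$. In units of its grid step, the $j$-th coordinate of $[w]_m$ is the integer nearest to $\tau_j\xi_j$. Let $p_j(i)$ be the probability that this integer equals $i$. The form of the Cauchy density gives, for a universal constant $C$,
$$
p_j(i)\le\frac{2\tau_j}{i^2}\quad(i\ne0),\qquad p_j(0)=\frac2\pi\arctan\frac1{2\tau_j}\ge\frac1{1+C\tau_j}.
$$
Since $\sum_j\tau_j<\infty$, the first claim follows from the Borel–Cantelli lemma. By independence,
$$
R_m\le\prod_j\sum_ip_j(i)^{2/3}\le\prod_j(1+C\tau_j^{2/3}),\qquad\nu([w]_m=0)\ge\prod_j(1+C\tau_j)^{-1}.
$$
It is enough to treat $\gamma\le2/3$. For such $\gamma$, both $\log(1+C\tau^{2/3})$ and $\log(1+C\tau)$ are bounded by a constant times $\tau^\gamma$ on $(0,\infty)$. Finally,
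$$
\sum_j\tau_j^\gamma=(mS)^\gamma\sum_j\sigma_j^{\gamma/2},
$$
and the last series converges by (3). □
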